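\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\alg}[2]{\par\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}
\centerline{\bf #1}\begin{itemize}#2\end{itemize}\end{minipage}}\par\medskip}

\begin{document}
\title{On optimal approximation of ridge functions\\ from noisy measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study uniform approximation of ridge functions $f(x)=g(\ip ax)$ on the cube $[-1,1]^d$
from point values disturbed by Gaussian noise. The profile $g$ is unknown, with
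$|g'(0)|\ge\kappa$, and the vector $a$ is sparse or compressible. We give an algorithm and
lower bounds for all adaptive randomized methods. For $s$-sparse vectors and $\kappa\ge e^{-s}$
they agree up to an absolute constant once the required accuracy is below both the noise level
and $\kappa^2$. In this range the number of samples does not depend on $\kappa$. For coarser
accuracy we find two further terms, which do depend on $\kappa$ and are necessary up to logarithms.
\end{abstract}

\section{Introduction}

Smoothness alone does not make uniform approximation of multivariate functions tractable
\cite{NW}. For this reason much of the theory deals with functions having some additional
structure, see \cite{KU} for a recent survey. One of the simplest models is that of a
\emph{ridge function} $f(x)=g(\ip ax)$, where neither the profile $g$ nor the vector $a\in\R^d$
is known.

Recovery of ridge functions from freely chosen point values was studied in \cite{CDDKP} for
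non-negative $a$, and in \cite{FSV,TC,MUV} for functions on the Euclidean ball. Without a
condition such as $g'(0)\ne0$, the problem suffers from the curse of dimension both on the ball
\cite{MUV} and on the cube \cite{DM}. Analytic profiles on the ball are an exception, provided
the noise is extremely small \cite{MRZ}.

Our starting point is the work of Kolleck and Vyb\'\i ral \cite{KV}. They use the identity
\begin{equation}\label{eq:grad}
\nabla f(0)=g'(0)\,a
\end{equation}
together with differences of step size $h$. On the cube, with $\|a\|_1=1$, they obtain an error
of order $\sigma_s(a)_1+h/g'(0)$ from about $s\log(ed/s)$ exact values and the restriction of $f$
to one line \cite[Theorem 3.5]{KV}. Here $\sigma_s(a)_1$ is the error of best $s$-term
approximation. They treat Gaussian noise of level $\sigma$ on the ball, with fewer than $d$
samples \cite[Theorem 4.1]{KV}. That bound contains terms proportional to $h$ and to $\sigma/h$,
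and it is divided by $g'(0)$. These features are typical of first order differences. With $n$
samples, a bias of order $h$ competes with noise of order $\sigma/(h\sqrt n)$, which leads to an
error of order $n^{-1/4}/g'(0)$.

We extend the theorem on the cube to noisy values and show that both losses can be avoided.
Let $n(\eps)$ be the least number of noisy values from which all ridge functions with an
$s$-sparse vector, a profile with Lipschitz derivative and $|g'(0)|\ge\kappa$ can be recovered up
to the error $\eps$. For $2\le s\le d$, $e^{-s}\le\kappa\le1/2$ and small
$\eps\le\min\{\sigma,\kappa^2\}$ we prove
\begin{equation}\label{eq:intro}
n(\eps)\asymp\sigma^2\Bigl(\frac{s^2\log(ed/s)}{\eps^2}+\frac{\log(1/\eps)}{\eps^{5/2}}\Bigr)
\end{equation}
with absolute constants. The first term is the cost of learning a sparse linear function, and the
second is the cost of learning a univariate function. So the unknown profile does not make the
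vector harder to find, and the value of $g'(0)$ has disappeared.

The upper bound (Theorem \ref{thm:main}) holds for all $\kappa$, all $\sigma\ge0$ and
compressible vectors. For $\eps>\kappa^2$ two more terms appear in it. Up to logarithms they are
$\sigma^2s^2/(\kappa^2\eps)$ and $\sigma^2s/\kappa^4$, and Theorem \ref{thm:lower} shows that both
are necessary unless $\kappa$ is exponentially small in $s$.

The algorithm uses \eqref{eq:grad} only to find $a$ up to an error of order $\sqrt\eps$. It takes
differences along the estimated level sets of $f$, where long steps cause little bias. It then
linearizes the model and measures the remaining error of the vector where $g$ is steep. This may
happen only near a vertex of the cube, where there is little room to move. We deal with this by
a single optimal design for the linearized model.

Several ideas come from statistics, where ridge functions are known as single index models.
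Stretching the neighbourhoods along estimated level sets goes back to Hristache, Juditsky and
Spokoiny \cite{HJS}. For a \emph{known} profile on the ball, a start-up cost was separated from
the final rate in \cite{LH,RHJR}. Our design argument is that of Kiefer and Wolfowitz \cite{KW},
combined with the sparsification theorem of \cite{BSS}. The profiles hidden near a vertex in our
lower bound are modelled on those of Doerr and Mayer \cite{DM}. The two rates in
\eqref{eq:intro} are familiar from sparse linear regression \cite{RWY} and nonparametric
regression \cite{Stone}. The results on unknown profiles in \cite{GL,PV,PF,MC} concern random
covariates, and those in \cite{ILTW} concern the loss on a given data set. We are not aware of
earlier matching bounds for uniform approximation on the cube from noisy values.

Section 2 fixes the setting and prepares two tools. Section 3 presents the algorithm on the cube,
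and Section 4 proves the lower bounds. Section 5 gives a consequence for ridge functions on the
ball.

\section{Preliminaries}

\subsection{Notation}

We write $Q=[-1,1]^d$, $\one=(1,\dots,1)$ and $\|x\|_q$ for the $l_q^d$-norm. The vectors $x_+$,
$x_-$ and $|x|$ are the positive part, the negative part and the modulus of $x$, taken entrywise.
The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. Let $\Sigma_k$ be the set of
vectors with at most $k$ non-zero entries, and let $\sigma_k(x)_q=\min_{z\in\Sigma_k}\|x-z\|_q$.
We use the elementary inequalities
\begin{equation}\label{eq:elem}
\|x\|_1\le\sqrt k\,\|x\|_2+\sigma_k(x)_1,\qquad \sigma_{2s}(x)_2\le\sigma_s(x)_1/\sqrt s.
\end{equation}
The letters $c,C$ denote positive absolute constants which may change from line to line.

All profiles $g\colon[-1,1]\to\R$ are differentiable and satisfy, for a given $0<\kappa\le1$,
\begin{equation}\label{eq:g}
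|g'(t)|\le1,\qquad |g'(t)-g'(t')|\le|t-t'|,\qquad |g'(0)|\ge\kappa .
\end{equation}
These are the assumptions of \cite{KV} after division of $g$ by a constant.

A \emph{measurement} of $f$ at $x$ returns $f(x)+\sigma\xi$, where $\xi$ is a standard normal
variable independent of everything before. A measurement of a difference $f(x)-f(x')$ consists of
two new measurements. Algorithms may be adaptive and randomized. They know $\sigma$, $\kappa$, the
accuracy $\eps$ and an integer $1\le s\le d$. We abbreviate
\[
J=1+\log(1/\kappa),\qquad H=s\log(ed/s)+\log(1/\kappa),
\]
and note that $H\ge J\ge1$.

\subsection{Results from compressed sensing}

We need a standard estimate for sparse least squares, cf.\ \cite{RWY}, with slightly modified
Bernoulli vectors. Let $p\in\R^d$ and let $\varphi$ be uniformly distributed on $\{-1,1\}^d$.
Put $\psi=\varphi$ if $|\ip p\varphi|\le10\|p\|_2$ and $\psi=0$ otherwise. We call $\psi$ a
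\emph{Bernoulli vector truncated along $p$}. For $p=0$ there is no truncation. Given independent
copies $\psi_1,\dots,\psi_m$ and $y\in\R^m$, let $\Delta(y)$ be a minimizer of
$\sum_j(y_j-\ip z{\psi_j})^2$ over $z\in\Sigma_{4s}$.

\begin{lemma}\label{lem:cs}
Let $\nu>0$ and $m=m(\nu):=\lceil C_0H(1+\sigma^2/\nu^2)\rceil$, where $C_0$ is a sufficiently
large absolute constant. Fix $p,z,w\in\R^d$ and let
\[
y_j=\ip z{\psi_j}+e_j+\sigma'\xi_j,\qquad j=1,\dots,m.
\]
Here $0\le\sigma'\le5\sigma$, the $\xi_j$ are independent standard normal variables independent of
the $\psi_j$, and the $e_j$ are arbitrary. With probability at least $1-1/(1000H)$,
\begin{align}
\frac1m\sum_j\ip w{\psi_j}^4&\le4\|w\|_2^4,\label{eq:four}\\
\|\Delta(y)-z\|_2&\le C\bigl(\sigma_{4s}(z)_2+\|e\|_2/\sqrt m+\nu\bigr).\label{eq:ls}
\end{align}
\end{lemma}

\begin{proof}
For a unit vector $v$ we have $\E\ip v\varphi^4\le3$ and $\E\ip v\varphi^8\le105$. By Chebyshev's
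inequality, \eqref{eq:four} fails with probability at most $105/m$. We apply this also to
$z-\bar z$ in place of $w$, where $\bar z$ is a best $4s$-term approximation of $z$.

Let $A$ be the matrix with rows $\psi_j/\sqrt m$. Truncation occurs with probability at most
$2e^{-50}$, so the Cauchy--Schwarz inequality gives $0.99\le\E\ip v\psi^2\le1$. As $\ip v\psi$ is
subgaussian, Bernstein's inequality shows that $|\|Av\|_2^2-1|\le0.1$ with probability at least
$1-2e^{-cm}$. There are at most $e^{8H}$ index sets of size $\min\{8s,d\}$. The usual covering
argument \cite{BDDW} therefore gives
\[
\tfrac12\|v\|_2\le\|Av\|_2\le2\|v\|_2\qquad\text{for all }v\in\Sigma_{8s}
\]
with probability at least $1-e^{CH-cm}$. By the tail bound for $\chi^2$-variables and a union
bound, with probability at least $1-1/(4000H)$ the projection of $\xi$ onto the span of any $8s$
or fewer columns of $A$ has norm at most $C\sqrt H$.

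For large $C_0$ these events hold together with the stated probability. Put
$v=\Delta(y)-\bar z\in\Sigma_{8s}$. Minimality of $\Delta(y)$ implies
\[
\|Av\|_2^2\le2\bigl\langle Av,\,A(z-\bar z)+(e+\sigma'\xi)/\sqrt m\bigr\rangle .
\]
Hence $\|v\|_2\le2\|Av\|_2\le C(\|z-\bar z\|_2+\|e\|_2/\sqrt m+\sigma\sqrt{H/m})$, and
\eqref{eq:ls} follows.
\end{proof}

\subsection{Results from optimal design}

The next statement is \cite[Theorem 3.1]{BSS} with oversampling factor $4$, applied on the span of
the given vectors. The symbol $\preceq$ denotes the order of symmetric matrices.

\begin{theo}\label{thm:bss}
For finitely many vectors $x_j\in\R^k$ there are numbers $t_j\ge0$, at most $4k$ of them non-zero,
with $\sum_jx_jx_j^T\preceq\sum_jt_jx_jx_j^T\preceq9\sum_jx_jx_j^T$.
\end{theo}

We combine it with the argument of \cite{KW}. The second inequality below will control the bias
caused by the non-linearity of the profile.

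\begin{lemma}\label{lem:design}
Let $Z\subset\R\times[-1,1]^k$ be a compact set of pairs $(\lambda,v)$ which is invariant under
sign changes of the entries of $v$. Assume that the vectors $\lambda v$ span $\R^k$. Then there
are at most $12k$ pairs $(\lambda^j,v^j)\in Z$ and weights $\omega_j>0$ such that
$W=\sum_j\omega_j(\lambda^j)^2v^j(v^j)^T$ is invertible and
\[
\sum_j\omega_j\le9,\qquad\sum_j\omega_jv^j(v^j)^T\preceq9I,\qquad
\lambda^2\,v^TW^{-1}v\le k\quad\text{for all }(\lambda,v)\in Z.
\]
\end{lemma}

\begin{proof}
The convex hull of the vectors $(\lambda^2v_i^2)_{i=1}^k$, $(\lambda,v)\in Z$, is compact and
contains a vector with positive entries. Let $D$ maximize $\prod_iD_i$ over this hull.
Differentiating $\sum_i\log D_i$ along segments starting at $D$ gives
\[
\sum_i\lambda^2v_i^2/D_i\le k\qquad\text{for all }(\lambda,v)\in Z.
\]
Write $D$ as a finite convex combination and give the entries of $v$ independent random signs.
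This yields a finitely supported random pair in $Z$ with $\E\lambda^2vv^T=\operatorname{diag}(D)$
and $\E vv^T\preceq I$. Apply Theorem \ref{thm:bss} to the vectors
$(1,v,\lambda v)\in\R^{2k+1}$, multiplied by the square roots of their probabilities. The three
diagonal blocks give the first two inequalities and $W\succeq\operatorname{diag}(D)$.
\end{proof}

\section{Approximation of ridge functions on cubes with noisy measurements}

Throughout this section $f(x)=g(\ip ax)$ for $x\in Q$, where $g$ satisfies \eqref{eq:g} and
$\|a\|_1\le1$.

\subsection{Approximation of the ridge vector}

Suppose that we know a point $u\in Q$ for which $\theta:=\ip au$ satisfies
\begin{equation}\label{eq:u}
\|a\|_2\le100\,|\theta|.
\end{equation}
A uniformly distributed $u$ has this property with probability at least $0.98$. Indeed,
hyperplane sections of a cube with side $1$ have volume at most $\sqrt2$ \cite{Ball}, so the
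density of $\theta/\|a\|_2$ is at most $1/\sqrt2$.

We approximate $a/\theta$. If $p$ is the current guess, then for every $\psi\in\R^d$
\begin{equation}\label{eq:null}
\bigl\langle a,\psi-\ip p\psi u\bigr\rangle=\ip{a-\theta p}\psi .
\end{equation}
A difference in the direction $\psi-\ip p\psi u$ thus sees only the current error. As this error
decreases, the step size can grow without increasing the bias. To turn such differences into a
correction of $p$ we also need the number $\mu:=g'(0)\theta$, which we estimate first.

Let $\beta>0$ be the required accuracy and put $K=\lceil2\log_2(1/\kappa)\rceil$. We use $K$ coarse
rounds and two fine ones, with the noise tolerances
\[
\nu_0=\dots=\nu_{K-1}=\eta^2\kappa^2,\qquad
\nu_K=\nu_{K+1}=\nu_*:=\eta^2\kappa\min\{\kappa,\beta\}.
\]
Put $q_k=\sqrt{\nu_k}/\kappa\le\eta$ and $q_*=\sqrt{\nu_*}/\kappa$. The absolute constants $C_1$
and $\eta\le1/8$ are fixed in the proof below, in this order.

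\alg{Algorithm A}{
\item \emph{Input:} Ridge function $f$, point $u\in Q$, accuracy $\beta>0$
\item Put $B_0=1$. For $k=0,\dots,K+1$:
 \begin{itemize}
 \item put $h=\min\{1,\kappa\sqrt{\nu_k}/B_k\}$
 \item let $\hat\mu_k$ be the mean of $m(\nu_k)$ measurements of $(f(hu)-f(0))/h$
 \item put $B_{k+1}=|\hat\mu_k|+2q_kB_k+\nu_k$
 \end{itemize}
\item Put $\hat\mu=\hat\mu_{K+1}$ (if $\hat\mu=0$, stop and return $0$)
\item Put $p_0=0$ and $\beta_0=1$. For $k=0,\dots,K+1$:
 \begin{itemize}
 \item put $h=\min\{1,\sqrt{\nu_k}/\beta_k\}/1001$
 \item draw $m(\nu_k)$ Bernoulli vectors $\psi_j$ truncated along $p_k$
 \item let $y_j$ be a measurement of $f\bigl(h(\psi_j-\ip{p_k}{\psi_j}u)\bigr)-f(0)$
 \item put $\tilde p=p_k+\Delta(y)/(h\hat\mu)$
 \item let $p_{k+1}$ be a point of $\{p\in\Sigma_{2s}:\|p\|_2\le100\}$ nearest to $\tilde p$
 \item put $\beta_{k+1}=C_1(q_k\beta_k+\nu_k/\kappa+\beta)$
 \end{itemize}
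\item \emph{Output:} $p=p_{K+2}\in\Sigma_{2s}$}

Since $|\ip{p_k}{\psi_j}|\le1000$, all sampling points lie in $Q$.

\begin{theo}\label{thm:A}
Assume \eqref{eq:u} and $\sigma_{2s}(a)_2\le\beta\le\|a\|_2$. Algorithm A uses at most
\[
C\Bigl[JH\Bigl(1+\frac{\sigma^2}{\kappa^4}\Bigr)+\frac{\sigma^2H}{\kappa^2\beta^2}\Bigr]
\]
measurements, and $\|a-\theta p\|_2\le C\beta$ with probability at least $0.99$.
\end{theo}

\begin{proof}
We have $K+2\le3J\le3H$, and the number of measurements follows from the definition of $m(\nu)$.
In round $k$ of the first loop the noise in $\hat\mu_k$ exceeds $\nu_k/h$ with probability at
most $1/(1000H)$, by Chebyshev's inequality. In each round of the second loop we apply
Lemma \ref{lem:cs} conditionally on the past. The total probability of failure is below $0.01$,
and we assume that no failure occurs.

\emph{The first loop.} We have $|\mu|\le B_0$. If $|\mu|\le B_k$, then $|\theta|\le B_k/\kappa$,
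and Taylor's formula gives
\[
|\hat\mu_k-\mu|\le\frac{h\theta^2}2+\frac{\nu_k}h\le2q_kB_k+\nu_k .
\]
Consequently $|\mu|\le B_{k+1}\le|\mu|+4q_kB_k+2\nu_k$. As $4q_k\le1/2$ and $2^{-K}\le\kappa^2$,
we obtain
\[
B_K\le2|\mu|+2\kappa^2,\qquad B_{K+1}\le2|\mu|+8q_*\kappa^2+2\nu_* .
\]
With $q_*^2\kappa^2=\nu_*$ this yields $|\hat\mu-\mu|\le4q_*|\mu|+18\nu_*$. Moreover,
$\nu_*\le\eta^2\kappa\|a\|_2\le100\eta^2|\mu|$. For small $\eta$ we therefore have
$|\hat\mu-\mu|\le|\mu|/2$, so that
\begin{equation}\label{eq:mu}
|\mu/\hat\mu|\le2,\qquad|1-\mu/\hat\mu|\le8q_*+36\nu_*/|\mu| .
\end{equation}

\emph{The second loop.} Put $b_k=a-\theta p_k$. We show by induction that $\|b_k\|_2\le\beta_k$,
which is clear for $k=0$. By \eqref{eq:null} and Taylor's formula, the data have the form required
in Lemma \ref{lem:cs} with
\[
z=hg'(0)b_k,\qquad|e_j|\le h^2\ip{b_k}{\psi_j}^2/2 .
\]
Here $\sigma_{4s}(z)_2\le h|g'(0)|\beta$. By \eqref{eq:four} with $w=b_k$, we also have
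$\|e\|_2/\sqrt m\le h^2\beta_k^2\le\nu_k$. Hence
\[
\frac{\|\Delta(y)-z\|_2}{h|g'(0)|}\le C\Bigl(\beta+\frac{\nu_k}{h\kappa}\Bigr)
\le C\Bigl(q_k\beta_k+\frac{\nu_k}\kappa+\beta\Bigr).
\]
Next we use the identity
\[
a-\theta\tilde p=\Bigl(1-\frac\mu{\hat\mu}\Bigr)b_k
+\frac\mu{\hat\mu}\cdot\frac{z-\Delta(y)}{hg'(0)} .
\]
Since $\|b_k\|_2\le200|\theta|\le200|\mu|/\kappa$, the first term has norm at most
$C(q_*\beta_k+\nu_*/\kappa)$ by \eqref{eq:mu}. As $q_*\le q_k$ and $\nu_*\le\nu_k$, we get
$\|a-\theta\tilde p\|_2\le C(q_k\beta_k+\nu_k/\kappa+\beta)$.

Let $\bar a$ be a best $2s$-term approximation of $a$. Then $\bar a/\theta$ competes in the
definition of $p_{k+1}$, and therefore
\[
\|b_{k+1}\|_2\le\|a-\theta\tilde p\|_2+\|\theta\tilde p-\bar a\|_2
\le2\|a-\theta\tilde p\|_2+\beta .
\]
This is at most $\beta_{k+1}$ for a suitable $C_1$, which does not depend on $\eta$.

Now take $\eta\le1/(2C_1)$. The coarse rounds give $\beta_K\le C(\kappa+\beta)$. Since
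$q_*^2\kappa=\nu_*/\kappa\le\beta$, the two fine rounds give $\beta_{K+1}\le C(q_*\kappa+\beta)$
and $\beta_{K+2}\le C(q_*^2\kappa+\beta)\le C\beta$.
\end{proof}

\subsection{Approximation of the ridge function}

From now on we assume
\begin{equation}\label{eq:a}
\|a\|_1=1,\qquad\sigma_s(a)_1\le\sqrt\eps,\qquad0<\eps\le\eps_0,
\end{equation}
where $\eps_0$ is a small absolute constant. Running Algorithm A with $\beta=\eps/\sqrt s$ would
cost $\sigma^2sH/(\kappa\eps)^2$ measurements. We run it only with
\[
\beta=\sqrt{\eps/s},
\]
and recover the missing accuracy at other places of the cube. By \eqref{eq:elem} we have
$\sigma_{2s}(a)_2\le\beta\le(1-\sqrt\eps)/\sqrt s\le\|a\|_2$, so Theorem \ref{thm:A} applies.
The estimates in each of the following steps assume that the earlier steps have succeeded.

\medskip\noindent\emph{Step 1. A diagonal of the cube.}
Run Algorithm A with a uniformly distributed $u$. Call the output $p^0$ and put $\theta_0=\ip au$.
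In the analysis we may assume $\theta_0>0$, because $(-a,g(-\,\cdot))$ represents the same
function. Reflect the variables $x_i$ with $p_i^0<0$, so that $p^0\ge0$. Then
$\|a_-\|_2\le\|a-\theta_0p^0\|_2\le C\beta$, and \eqref{eq:elem} gives $\|a_-\|_1\le C\sqrt\eps$.
Thus
\[
\theta:=\ip a\one=1-2\|a_-\|_1\in[1/2,1].
\]
Run Algorithm A again, now with $u=\one$. Let $p$ be the positive part of its output, let $S$ be
the support of $p$, and put $b=a/\theta-p$. Taking the positive part increases the Euclidean error
by at most $\|a_-\|_2/\theta$. Together with \eqref{eq:elem} this shows
\begin{equation}\label{eq:b}
|S|\le2s,\qquad\ip{p+b}\one=1,\qquad\|b\|_2\le C\sqrt{\eps/s},\qquad
\|b\|_1\le C\sqrt\eps\le1/3 .
\end{equation}
This step fails with probability at most $0.04$.

We move the vertex $\one$ to the origin and consider, for $\zeta\in[0,1]^d$,
\[
F(\zeta):=f(\one-2\zeta)=\Gamma(\ip{p+b}\zeta),\qquad\Gamma(r):=g(\theta(1-2r)).
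\]
The function $\Gamma$ is defined on an interval which contains $[0,1]$ and all the numbers
$\ip{p+b}\zeta$. There $|\Gamma'|\le2$, and $\Gamma'$ has Lipschitz constant $4$. In the remaining
steps we approximate $F$ on the set $\{\zeta:\ip p\zeta\le2/3\}$.

\medskip\noindent\emph{Step 2. The profile.}
Let $N=\lceil\eps^{-1/2}\rceil$ and $r_l=2l/(3N)$ for $l=0,\dots,N$. For each $l$, average
$\lceil1+C\sigma^2\eps^{-2}\log(1/\eps)\rceil$ measurements of $F(r_l\one)=\Gamma(r_l)$. With
probability at least $0.99$, all averages have error at most $\eps$. Let $\hat\Gamma$ be their
piecewise linear interpolant and let $\lambda_l$ be its slope on $[r_{l-1},r_l]$. Then
\begin{equation}\label{eq:profile}
|\hat\Gamma-\Gamma|\le C\eps\ \text{ on }[0,2/3],\qquad
|\lambda_l-\Gamma'(r)|\le C\sqrt\eps+4|r-r_l|
\end{equation}
for $1\le l\le N$ and all $r$ in the domain of $\Gamma$. If $r=\ip p\zeta\in[r_{l-1},r_l]$, then
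$F(\zeta)=\Gamma(r+\ip b\zeta)$. Taylor's formula, \eqref{eq:b} and \eqref{eq:profile} give
\begin{equation}\label{eq:lin}
|F(\zeta)-\hat\Gamma(r)-\lambda_l\ip b\zeta|
\le2\|b\|_1^2+C\eps+C\sqrt\eps\,\|b\|_1\le C\eps .
\end{equation}
It remains to estimate the products $\lambda_l\ip b\zeta$. If all $\lambda_l$ vanish, we put
$\hat b=0$ and omit Steps 3 and 4.

Such products can be measured directly. Let $1\le l\le N$ and $v\in[-1,1]^d$ with
$\ip p{|v|}\le r_l$. The two points
\[
\zeta^\pm=v_\pm/3+\bigl(r_l-\ip p{v_\pm}/3\bigr)\one
\]
lie in $[0,1]^d$, and $\ip{p+b}{\zeta^\pm}=r_l+\ip b{v_\pm}/3$ by \eqref{eq:b}. The mean value
theorem and \eqref{eq:profile} show that
\begin{equation}\label{eq:prim}
Y(l,v):=3\bigl(F(\zeta^+)-F(\zeta^-)\bigr)=\lambda_l\ip bv+e,\qquad
|e|\le C\sqrt\eps\,|\ip bv| .
\end{equation}
A measurement of $Y(l,v)$ has noise of variance $18\sigma^2$.

\medskip\noindent\emph{Step 3. The entries outside $S$.}
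Choose $l_*$ for which $|\lambda_{l_*}|$ is maximal. Draw $m=m(\eps/\sqrt s)$ Bernoulli vectors
$\varphi_j$ without truncation and let $y_j$ be a measurement of $Y(l_*,(\varphi_j)_{S^c})$. We
apply Lemma \ref{lem:cs} with $w=b_{S^c}=a_{S^c}/\theta$ and $z=\lambda_{l_*}w$. By
\eqref{eq:four}, \eqref{eq:b} and \eqref{eq:prim},
\[
\|e\|_2/\sqrt m\le C\sqrt\eps\,\|b\|_2\le C\eps/\sqrt s .
\]
Since $|\lambda_{l_*}|\le C$, we have $\sigma_s(z)_1\le C\sigma_s(a)_1$. So \eqref{eq:ls} and
\eqref{eq:elem} give first $\|\Delta(y)-z\|_2\le C(\eps+\sigma_s(a)_1)/\sqrt s$ and then
$\|\Delta(y)-z\|_1\le C(\eps+\sigma_s(a)_1)$. Put $\hat b_{S^c}=\Delta(y)_{S^c}/\lambda_{l_*}$.
With probability at least $0.999$,
\begin{equation}\label{eq:off}
|\lambda_l|\,\|\hat b_{S^c}-b_{S^c}\|_1\le C(\eps+\sigma_s(a)_1)\qquad\text{for all }l .
\end{equation}

\medskip\noindent\emph{Step 4. The entries in $S$.}
Here the steepest level need not be the most useful one, because the condition $\ip p{|v|}\le r_l$
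is restrictive for small $r_l$. We identify the vectors supported on $S$ with $\R^{|S|}$ and apply
Lemma \ref{lem:design} to
\[
Z=\{(\lambda_l,v):\ 1\le l\le N,\ v\in[-1,1]^S,\ \ip p{|v|}\le r_l\}.
\]
The spanning condition holds because $\lambda_{l_*}\ne0$ and $r_{l_*}>0$. We obtain at most $24s$
pairs $(\lambda_{l_j},v^j)$, weights $\omega_j$ and the matrix $W$.

Put $M=1+\sigma^2s^2/\eps^2$ and let $y_j$ be the mean of $\lceil\omega_jM\rceil$ measurements of
$Y(l_j,v^j)$. In total these are at most $C(s+M)$ measurements. We define
\[
\hat b_S=W^{-1}\sum_j\omega_j\lambda_{l_j}y_jv^j .
\]
Write $y_j=\lambda_{l_j}\ip{b_S}{v^j}+e_j+\chi_j$, where $e_j$ comes from \eqref{eq:prim} and
$\chi_j$ is the averaged noise. Lemma \ref{lem:design} and \eqref{eq:b} give
\[
\sum_j\omega_je_j^2\le C\eps\|b\|_2^2\le\frac{C\eps^2}s,\qquad
\E\sum_j\omega_j\chi_j^2\le\frac{24s\cdot18\sigma^2}M\le\frac{C\eps^2}s .
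\]
The matrix with columns $\sqrt{\omega_j}\,\lambda_{l_j}W^{-1/2}v^j$ has orthonormal rows. Hence,
by Markov's inequality, with probability at least $0.99$,
\[
\|W^{1/2}(\hat b_S-b_S)\|_2^2\le\sum_j\omega_j(e_j+\chi_j)^2\le C\eps^2/s .
\]
If $\zeta\in[0,1]^d$ and $\ip p\zeta\le r_l$, then $(\lambda_l,\zeta_S)\in Z$, and therefore
\begin{equation}\label{eq:on}
|\lambda_l\ip{\hat b_S-b_S}\zeta|\le\sqrt{|S|}\,\|W^{1/2}(\hat b_S-b_S)\|_2\le C\eps .
\end{equation}

With $\hat b=\hat b_S+\hat b_{S^c}$ we finally put
\begin{equation}\label{eq:Fhat}
\hat F(\zeta)=\hat\Gamma(\ip p\zeta)+\lambda_l\ip{\hat b}\zeta,
\end{equation}
where $l\ge1$ is the least index with $\ip p\zeta\le r_l$. The whole procedure reads as follows.

\alg{Algorithm B}{
\item \emph{Input:} Ridge function $f$ on $Q$ with \eqref{eq:g} and \eqref{eq:a}
\item Run Algorithm A twice with $\beta=\sqrt{\eps/s}$ to get the reflections and $p$ (Step 1)
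\item Sample along the diagonal to get $\hat\Gamma$ and the slopes $\lambda_l$ (Step 2)
\item Compute $\hat b$ (Steps 3 and 4) and define $\hat F$ by \eqref{eq:Fhat} where
 $\ip p\zeta\le2/3$
\item Repeat Steps 2--4 for $F(\one-\cdot)$ to define $\hat F$ at the remaining points with
 $\ip p{\one-\zeta}\le2/3$, and put $\hat F=0$ elsewhere
\item \emph{Output:} $\hat f(x)=\hat F((\one-x)/2)$, with the reflections undone}

\begin{theo}\label{thm:main}
There are absolute constants $C,\eps_0>0$ with the following property. Let $1\le s\le d$,
$0<\kappa\le1$, $\sigma\ge0$ and $0<\eps\le\eps_0$. Let $f(x)=g(\ip ax)$ on $[-1,1]^d$, where $g$
satisfies \eqref{eq:g}, $\|a\|_1=1$ and $\sigma_s(a)_1\le\sqrt\eps$. Then Algorithm B uses at most
\begin{equation}\label{eq:cost}
C\Bigl[JH+\frac1{\sqrt\eps}+\sigma^2\Bigl(\frac{sH}{\eps^2}+\frac{\log(1/\eps)}{\eps^{5/2}}
+\frac{sH}{\kappa^2\eps}+\frac{JH}{\kappa^4}\Bigr)\Bigr]
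\end{equation}
measurements, and with probability at least $9/10$
\[
\|f-\hat f\|_\infty\le C\bigl(\eps+\sigma_s(a)_1\bigr).
\]
\end{theo}

\begin{proof}
Step 1 costs $C[JH(1+\sigma^2/\kappa^4)+\sigma^2sH/(\kappa^2\eps)]$ measurements by
Theorem \ref{thm:A}. Step 2 costs $C\eps^{-1/2}(1+\sigma^2\eps^{-2}\log(1/\eps))$. Steps 3 and 4
cost $CH(1+\sigma^2s/\eps^2)$, because $s\le H$. This proves \eqref{eq:cost}.

On the set $\{\ip p\zeta\le2/3\}$ the error bound follows from \eqref{eq:lin}, \eqref{eq:off} and
\eqref{eq:on}. The function $F(\one-\zeta)=\Gamma(1-\ip{p+b}\zeta)$ has the same form as $F$, with
the same $p$ and $b$. So the bound holds on $\{\ip p{\one-\zeta}\le2/3\}$ as well. These two sets
cover $[0,1]^d$, since $\ip p\one\le4/3$ by \eqref{eq:b}. The probability of failure is at most
$0.04+2(0.01+0.001+0.01)<0.1$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item[(i)] For $\sigma=0$, fixed $\kappa$ and vectors with \eqref{eq:a}, we recover the error and
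the number of samples of \cite[Theorem 3.5]{KV}, with $\eps$ in place of $h$. The term
$\eps^{-1/2}$ pays for sampling the profile, which is not counted there.
\item[(ii)] The role of $\kappa$ is best seen by solving \eqref{eq:cost} for $\eps$. Let $a$ be
$s$-sparse and $n\ge CJH(1+\sigma^2/\kappa^4)$ with $\sigma>0$. Put $\tau=\sigma/\sqrt n$ and
$E=\tau\sqrt{sH}$. Then $n$ measurements suffice for the error
\[
C\bigl[E+(E/\kappa)^2+(\tau^2\log(1/\tau))^{2/5}+n^{-2}\bigr],
\]
whenever this quantity is small. The factor $1/g'(0)$ thus enters only a term of second order.
\item[(iii)] We count measurements only and make no claim about the running time. The output is
piecewise affine. Replacing it by an almost nearest ridge function of the class increases the
error by at most a constant factor.
\end{enumerate}
\end{remark}

\section{Optimality of the approximation scheme}

Let $n(\eps)$ be the least $n$ for which some adaptive randomized algorithm with at most $n$
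measurements in $Q$ achieves $\|f-\hat f\|_\infty\le\eps$ with probability at least $9/10$, for
every ridge function with \eqref{eq:g}, $a\in\Sigma_s$ and $\|a\|_1=1$.

We may assume that exactly $n$ points $x_1,\dots,x_n$ are used. Let $P_f$ be the joint law of the
internal randomness and the observations when the input is $f$. For any two functions on $Q$, the
chain rule for the Kullback--Leibler divergence gives
\begin{equation}\label{eq:kl}
\KL(P_f\|P_{f'})=\frac1{2\sigma^2}\,\E_f\sum_{t=1}^n\bigl(f(x_t)-f'(x_t)\bigr)^2 .
\end{equation}
We use Fano's inequality in the following form, see \cite{GMS}. For probability measures $P,P'$
and an event $A$,
\begin{equation}\label{eq:fano}
\KL(P\|P')\ge P(A)\log(1/P'(A))-\mathsf h(P(A)),
\end{equation}
where $\mathsf h\le\log2$ is the binary entropy. Since $\mathsf h(0.81)<0.71\log2$, it follows for
$M\ge2$ that
\begin{equation}\label{eq:fano2}
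P(A)\ge0.81\ \text{ and }\ P'(A)\le1/M\quad\Longrightarrow\quad\KL(P\|P')\ge0.1\log M .
\end{equation}

\begin{theo}\label{thm:lower}
There are absolute constants $c,\eps_0>0$ such that, for $2\le s\le d$, $0<\kappa\le1/2$,
$\sigma>0$ and $0<\eps\le\eps_0$,
\begin{equation}\label{eq:low1}
n(\eps)\ge c\,\sigma^2\Bigl(\frac{s^2\log(ed/s)}{\eps^2}+\frac{\log(1/\eps)}{\eps^{5/2}}\Bigr).
\end{equation}
If in addition $\kappa\ge e^{-s/100}$, then
\begin{equation}\label{eq:low2}
n(\eps)\ge c\,\sigma^2\Bigl(\frac{s^2}{\kappa^2\eps}+\frac s{\kappa^4}\Bigr).
\end{equation}
\end{theo}

\begin{proof}
Fix a successful algorithm with $n$ measurements and put $k=s-1$. It is enough to bound $n$ from
below by each term separately.

\emph{The ridge vector.} Take $k$ disjoint blocks of $N=\lfloor(d-1)/k\rfloor$ indices from
$\{2,\dots,d\}$. Let $\omega$ be uniformly distributed among the vectors which have one entry
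$\pm1$ in each block and vanish elsewhere. Put $\delta=10\eps/k$ and
\[
f_\omega(x)=(1-k\delta)x_1+\delta\ip\omega x .
\]
These functions belong to the class. The uniform distance of two of them is $2\delta$ times the
number of blocks in which they differ. Let $f_{\hat\omega}$ be one nearest to $\hat f$. With
probability at least $0.9$, the vectors $\hat\omega$ and $\omega$ differ in at most $k/10$ blocks.

Choose a block $j$ uniformly at random. Let $P$ be the law of $(\omega,j)$ and a run on $f_\omega$.
Define $P'$ in the same way, but with the coefficients of $f_\omega$ in block $j$ set to zero. The
event that $\hat\omega$ and $\omega$ agree on block $j$ has probability at least $0.81$ under $P$
and probability $1/(2N)$ under $P'$. By \eqref{eq:kl} and \eqref{eq:fano2},
\[
\frac{n\delta^2}{2\sigma^2}\ge0.1\log(2N).
\]
As $2N\ge\max\{2,d/s\}$, this gives the first term of \eqref{eq:low1}.

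\emph{The profile.} Choose $M\ge\max\{2,c\eps^{-1/2}\}$ smooth bumps $\phi_j$ of height $3\eps$
with disjoint supports in $[1/2,1]$, such that $|\phi_j'|\le1/2$ and $|\phi_j''|\le1$. For
$\omega\in\{0,1\}^M$ put $f_\omega(x)=x_1/2+\sum_j\omega_j\phi_j(x_1)$, and define $\hat\omega$ as
before.

Let $\omega$ and $j$ be uniformly distributed. Under $P$ the input is $f_\omega$, and under $P'$ it
is $f_\omega$ with the $j$th bit flipped. Then $P(\hat\omega=\omega)\ge0.9$. Under $P'$ the input
and the run are independent of $j$, and $\hat\omega=\omega$ holds for at most one value of $j$. So
$P'(\hat\omega=\omega)\le1/M$. Each sampling point meets at most one bump, and hence
\[
\frac{9\eps^2n}{2\sigma^2M}\ge\KL(P\|P')\ge0.1\log M .
\]
This gives the second term of \eqref{eq:low1}.

\emph{The dependence on $\kappa$.} If $k<200$, then $\kappa\ge e^{-2}$ and \eqref{eq:low2} follows
from \eqref{eq:low1}. Let $k\ge200$ and suppose, for a sufficiently small $c$, that
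\[
\text{(a)}\quad n\le c\,\sigma^2k/\kappa^4\qquad\text{or}\qquad
\text{(b)}\quad n\le c\,\sigma^2k^2/(\kappa^2\eps).
\]
Put $\rho=5\sqrt\eps\le1$ and $\delta=\rho/k$. For $w\in\R^k$ let
$a_w=(1-\rho,\delta w,0,\dots,0)$, and write $x'=(x_2,\dots,x_{k+1})$. Define $g_0$ by $g_0(0)=0$
and
\[
g_0'(t)=(\kappa-|t|)_+\ \text{ in case (a)},\qquad g_0'(t)=\kappa\ \text{ in case (b)}.
\]
Let $P_w$ be the law of a run on $f_w(x)=g_0(\ip{a_w}x)$.

We claim that there is a law $R$ with
\begin{equation}\label{eq:R}
\KL(P_\omega\|R)\le k/400\qquad\text{for all }\omega\in\{-1,1\}^k .
\end{equation}
In case (a) we have $|g_0|\le\kappa^2/2$, and by \eqref{eq:kl} we can take the law of a run on the
zero function. In case (b) let $\gamma_z$ be the normal distribution on $\R^k$ with mean $z$ and
covariance $400I$, and put $R=\int P_w\,d\gamma_0(w)$. Then $P_\omega$ and $R$ are marginals of
$\gamma_\omega(dw)P_\omega$ and $\gamma_0(dw)P_w$, respectively. The chain rule and \eqref{eq:kl}
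give
\[
\KL(P_\omega\|R)\le\KL(\gamma_\omega\|\gamma_0)+\int\KL(P_\omega\|P_w)\,d\gamma_\omega(w)
\le\frac k{800}+\frac{400\,k\,n\kappa^2\delta^2}{2\sigma^2}.
\]
For small $c$ this proves \eqref{eq:R}.

Call a sampling point $x$ a \emph{hit} if $\ip\omega{x'}>k/2$. Let $A$ be the event that there are
more than $ne^{-k/16}$ hits. Suppose first that $\omega$ is uniform and the run is drawn
independently from $R$. By Hoeffding's inequality the expected number of hits is at most
$ne^{-k/8}$, so $A$ has probability at most $e^{-k/16}$. Now \eqref{eq:fano} and \eqref{eq:R}
show that the average of $P_\omega(A)$ over $\omega$ is at most
\[
\frac{k/400+\log2}{k/16}\le0.1 .
\]
Fix an $\omega$ with $P_\omega(A)\le0.1$.

Consider $f^+(x)=f_\omega(x)+\frac12(\ip{a_\omega}x-1+\rho/2)_+^2$. Both $f_\omega$ and $f^+$
belong to the class. They differ only at hits, and
$\|f^+-f_\omega\|_\infty=25\eps/8>2\eps$. Let $P'$ be the law of a run in which the first
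$\lfloor ne^{-k/16}\rfloor$ hits are answered according to $f^+$ and all other points according to
$f_\omega$. As in \eqref{eq:kl},
\[
\KL(P_\omega\|P')\le ne^{-k/16}\,\frac{(25\eps/8)^2}{2\sigma^2}
\le5c\,k^2e^{-k/16}\kappa^{-4}\le5c\,k^2e^{-k/16}e^{(k+1)/25}.
\]
For small $c$ this is at most $0.02$. By Pinsker's inequality, $P_\omega$ and $P'$ are then at total
variation distance at most $0.1$. Outside $A$ the laws $P'$ and $P_{f^+}$ coincide. For the event
$G=\{\|\hat f-f_\omega\|_\infty\le\eps\}$ we obtain
\[
P_{f^+}(G)\ge P'(G\setminus A)\ge P_\omega(G\setminus A)-0.1\ge0.7 .
\]
But on $G$ the algorithm fails for $f^+$. This contradiction excludes both (a) and (b).
\end{proof}

\begin{cor}\label{cor:sharp}
Let $2\le s\le d$, $\kappa\le1/2$ and $0<\eps\le\min\{\eps_0,\sigma\}$. The following relations
hold with absolute constants.
\begin{enumerate}
\item[(i)] If $\kappa\ge e^{-s}$ and $\eps\le\kappa^2$, then
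\[
n(\eps)\asymp\sigma^2\Bigl(\frac{s^2\log(ed/s)}{\eps^2}+\frac{\log(1/\eps)}{\eps^{5/2}}\Bigr).
\]
\item[(ii)] Without sparsity, that is for $s=d$, if $\kappa\ge e^{-d/100}$ and
$\eps\le d\kappa^2/J$, then
\[
n(\eps)\asymp\sigma^2\Bigl(\frac{d^2}{\eps^2}+\frac{d^2}{\kappa^2\eps}
+\frac{\log(1/\eps)}{\eps^{5/2}}\Bigr).
\]
\end{enumerate}
\end{cor}

\begin{proof}
In both cases $J\le2s$ and $H\le2s\log(ed/s)$. Apply Theorem \ref{thm:main} with $\eps/C$ in place
of $\eps$. Since $\eps\le\sigma$, the first two terms of \eqref{eq:cost} are dominated by the next
two. In (i), both $sH/(\kappa^2\eps)$ and $JH/\kappa^4$ are at most $2sH/\eps^2$. In (ii), we have
$JH/\kappa^4\le dH/(\kappa^2\eps)$. The lower bounds are those of Theorem \ref{thm:lower}.
\end{proof}

\begin{remark}
For all $e^{-s/100}\le\kappa\le1/2$ and $\eps\le\min\{\eps_0,\sigma\}$, the bounds of
Theorems \ref{thm:main} and \ref{thm:lower} differ only in the two terms containing powers of
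$\kappa$. The gaps there are the factors $\log(ed/s)$ and $J\log(ed/s)$. We do not know whether
these factors are needed.
\end{remark}

\section{Approximation of ridge functions on the ball}

Algorithm A also applies to the setting of \cite[Section 4]{KV}. It removes the term proportional
to the step size and the restriction to fewer than $d$ samples. We do not claim that the resulting
bound is optimal.

\begin{theo}\label{thm:ball}
Let $f(x)=g(\ip ax)$ on the closed Euclidean unit ball, where $g$ satisfies \eqref{eq:g},
$\|a\|_2=1$ and $\sigma_{2s}(a)_2\le\eps\le\eps_0$. Using at most
\[
C\Bigl[JH+\frac1{\sqrt\eps}+\sigma^2\Bigl(\frac{dH}{\kappa^2\eps^2}
+\frac{\log(1/\eps)}{\eps^{5/2}}+\frac{JH}{\kappa^4}\Bigr)\Bigr]
\]
measurements in the ball, one can construct a ridge function $\hat f$ such that
$\|f-\hat f\|_\infty\le C\eps$ with probability at least $9/10$.
\end{theo}

\begin{proof}
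The function $x\mapsto f(x/\sqrt d)$ is a ridge function on $Q$ with vector $a/\sqrt d$, whose
$l_1^d$-norm is at most $1$. Apply Theorem \ref{thm:A} with a uniformly distributed $u$ and
$\beta=\eps/\sqrt d$. With probability at least $0.97$, the vector $a$ is within distance
$C\eps<1$ of a multiple of the output $p$. For $\hat a=p/\|p\|_2$ and $\|x\|_2\le1$ we then have
\[
|f(x)-f(\ip{\hat a}x\hat a)|\le\|a-\ip a{\hat a}\hat a\|_2\le C\eps .
\]
Approximate $t\mapsto f(t\hat a)$ on $[-1,1]$ by a piecewise linear function $\hat g$, as in Step 2
of Section 3, and put $\hat f(x)=\hat g(\ip{\hat a}x)$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{Ball} K. Ball, Cube slicing in $\R^n$, Proc. Amer. Math. Soc. 97 (1986).
\bibitem{BDDW} R. Baraniuk, M. Davenport, R. DeVore, M. Wakin, A simple proof of the restricted
isometry property for random matrices, Constr. Approx. 28 (2008).
\bibitem{BSS} J. Batson, D. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput.
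41 (2012).
\bibitem{CDDKP} A. Cohen, I. Daubechies, R. DeVore, G. Kerkyacharian, D. Picard, Capturing ridge
functions in high dimensions from point queries, Constr. Approx. 35 (2012).
\bibitem{DM} B. Doerr, S. Mayer, The recovery of ridge functions on the hypercube suffers from the
curse of dimensionality, J. Complexity 63 (2021).
\bibitem{FSV} M. Fornasier, K. Schnass, J. Vyb\'\i ral, Learning functions of few arbitrary linear
parameters in high dimensions, Found. Comput. Math. 12 (2012).
\bibitem{GL} S. Ga\"\i ffas, G. Lecu\'e, Optimal rates and adaptation in the single-index model
using aggregation, Electron. J. Stat. 1 (2007).
\bibitem{GMS} S. Gerchinovitz, P. M\'enard, G. Stoltz, Fano's inequality for random variables,
Statist. Sci. 35 (2020).
\bibitem{HJS} M. Hristache, A. Juditsky, V. Spokoiny, Direct estimation of the index coefficient in
a single-index model, Ann. Statist. 29 (2001).
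\bibitem{ILTW} C. W. In, Y. Li, W. M. Tai, X. Wu, Active regression for single-index models with
unknown link functions, arXiv:2608.01287.
\bibitem{KW} J. Kiefer, J. Wolfowitz, The equivalence of two extremum problems, Canad. J. Math. 12
(1960).
\bibitem{KV} A. Kolleck, J. Vyb\'\i ral, On some aspects of approximation of ridge functions,
J. Approx. Theory 194 (2015). Numbering as in arXiv:1406.1747.
\bibitem{KU} D. Krieg, M. Ullrich, Approximation of functions: optimal sampling and complexity,
arXiv:2602.02066.
\bibitem{LH} T. Lattimore, B. Hao, Bandit phase retrieval, Adv. Neural Inf. Process. Syst. 34
(2021).
\bibitem{MC} W. Ma, T. T. Cai, Nonparametric bandits with single-index rewards: optimality and
adaptivity, arXiv:2512.24669.
\bibitem{MRZ} Yu. Malykhin, K. Ryutin, T. Zaitseva, Recovery of regular ridge functions on the
ball, Constr. Approx. 56 (2022).
\bibitem{MUV} S. Mayer, T. Ullrich, J. Vyb\'\i ral, Entropy and sampling numbers of classes of
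ridge functions, Constr. Approx. 42 (2015).
\bibitem{NW} E. Novak, H. Wo\'zniakowski, Approximation of infinitely differentiable multivariate
functions is intractable, J. Complexity 25 (2009).
\bibitem{PF} A. Pananjady, D. P. Foster, Single-index models in the high signal regime, IEEE Trans.
Inform. Theory 67 (2021).
\bibitem{PV} Y. Plan, R. Vershynin, The generalized Lasso with non-linear observations, IEEE Trans.
Inform. Theory 62 (2016).
\bibitem{RHJR} N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran, Statistical complexity and optimal
algorithms for nonlinear ridge bandits, Ann. Statist. 52 (2024).
\bibitem{RWY} G. Raskutti, M. J. Wainwright, B. Yu, Minimax rates of estimation for
high-dimensional linear regression over $\ell_q$-balls, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{Stone} C. J. Stone, Optimal global rates of convergence for nonparametric regression,
Ann. Statist. 10 (1982).
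\bibitem{TC} H. Tyagi, V. Cevher, Learning non-parametric basis independent models from point
queries via low-rank methods, Appl. Comput. Harmon. Anal. 37 (2014).
\end{thebibliography}
\end{document}
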